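# A SHORT PROOF OF THE CORRECTED FISSLER–ZIEGEL CONSISTENCY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of Proposition 2 in Fissler and Ziegel (2019), the corrected consistency theorem for joint scores of quantiles and a spectral risk measure. The hypotheses are unchanged, and the strict version is included.

*MSC subject classifications:* Primary 62C99; secondary 91B06.

*Keywords and phrases:* Consistency, elicitability, Expected Shortfall, order-sensitivity, scoring functions, spectral risk measures.

**1. Theorem 5.2(ii).** Fissler and Ziegel (2016, Theorem 5.2(ii)) introduced scoring functions for a spectral risk measure with finitely supported spectral measure, taken together with the corresponding quantiles. They later showed that these scores can be inconsistent on a general convex action domain, and restored consistency under a path condition (Fissler and Ziegel, 2019, Proposition 2). We reprove that result by showing that the expected score decreases along a path which changes one coordinate at a time, all the way to the true value. Subsection 1.1 contains the only lemma, and Subsection 1.2 the statement and its proof. Section 2 compares the argument with the earlier one.

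Throughout, "increasing" means non-decreasing, "between" includes the endpoints, and $\bar g(\cdot,F)=\int g(\cdot,y)\,\mathrm dF(y)$. Let $\mathcal F$ be a class of distribution functions on $\mathbb R$ with finite first moments, and write $F^{-1}(u)=\inf\{y\colon F(y)\ge u\}$. Fix distinct levels $q_1,\dots,q_{k-1}\in(0,1)$ and positive weights $p_1,\dots,p_{k-1}$ with sum one. The functional $T\colon\mathcal F\to\mathbb R^k$ is given by

$$T_r(F)=F^{-1}(q_r)\quad(r<k),\qquad T_k(F)=\sum_{r<k}\frac{p_r}{q_r}\int_0^{q_r}F^{-1}(u)\,\mathrm du.$$

Let $\mathsf A\subseteq\mathbb R^k$ be convex and contain $T(\mathcal F)$. The sets

$$\mathsf A'_r=\{z_r\colon z\in\mathsf A\},\qquad \mathsf A'_{r,w}=\{z_r\colon z\in\mathsf A,\ z_k=w\}$$

are then intervals. For $q\in(0,1)$ and a real function $H$, define the quantile score

$$L_q^H(s,y)=\mathbb 1\{y\le s\}\big(H(s)-H(y)\big)-qH(s),$$

which is linear in $H$. In this notation, the score (5.2) of Fissler and Ziegel (2016) is

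$$(1)\qquad S(x,y)=\sum_{r<k}L_{q_r}^{G_r}(x_r,y)+G_k(x_k)\Big(x_k+\sum_{r<k}\frac{p_r}{q_r}L_{q_r}^{\mathrm{id}}(x_r,y)\Big)-\mathcal G_k(x_k)+a(y).$$

Here $\mathcal G_k\colon\mathsf A'_k\to\mathbb R$ has derivative $G_k$. For $r<k$, the function $G_r$ is defined wherever (1) evaluates it. The functions $a$ and $\mathbb 1_{(-\infty,s]}G_r$, for $r<k$ and $s\in\mathsf A'_r$, are integrable under every $F\in\mathcal F$. For $r<k$ and $w\in\mathsf A'_k$ we put

$$(2)\qquad H_{r,w}(s)=G_r(s)+\frac{p_r}{q_r}G_k(w)\,s.$$

The score $S$ is *$\mathcal F$-consistent* for $T$ if $\bar S(x,F)\ge\bar S(T(F),F)$ for all $x\in\mathsf A$ and $F\in\mathcal F$. It is *strictly* so if, in addition, equality forces $x=T(F)$.

1.1. *Quantile scores.* The lower bound in the next lemma is the well-known order-sensitivity of quantile scores; see Ehm et al. (2016, Section 2.4). We obtain both bounds and the equality case from one coupling, based on the usual quantile transform.

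LEMMA 1. *Let $F$ be a distribution function, let $q\in(0,1)$, and let $s'$ lie between $s$ and $F^{-1}(q)$. Suppose that $H$ is increasing between $s$ and $s'$ and that $L_q^H(s,\cdot)$ and $L_q^H(s',\cdot)$ are $F$-integrable. Then*

$$0\le\bar L_q^H(s,F)-\bar L_q^H(s',F)\le\big(\mathbb 1\{s'<s\}-q\big)\big(H(s)-H(s')\big).$$

*The first inequality is strict if $s\ne s'$, $H$ is strictly increasing between $s$ and $s'$, and $F$ has a unique $q$-quantile.*

PROOF. We may assume $s\ne s'$. Write $\{s,s'\}=\{b,c\}$ with $b<c$. For $U$ uniform on $(0,1)$, set

$$Y=F^{-1}(U),\qquad Y^*=\min\{\max\{Y,b\},c\},\qquad Z=b\,\mathbb 1\{U\le q\}+c\,\mathbb 1\{U>q\}.$$

By the definition of the score, $L_q^H(c,Y)-L_q^H(b,Y)=qH(b)+(1-q)H(c)-H(Y^*)$. Hence

$$\bar L_q^H(c,F)-\bar L_q^H(b,F)=\mathbb E\big[H(Z)-H(Y^*)\big].$$

If $s'=b$, then $F^{-1}(q)\le b$. So $Y^*=b$ on $\{U\le q\}$, and therefore $b\le Y^*\le Z$. If $s'=c$, then $F^{-1}(q)\ge c$. So $Y^*=c$ on $\{U>q\}$, and therefore $Z\le Y^*\le c$. In either case, applying $H$ and taking expectations gives both bounds.

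For strictly increasing $H$, equality in the lower bound forces $Y^*=Z$ almost surely. Then $F=q$ on $[b,c)$, so the $q$-quantile is not unique. □

1.2. *The corrected theorem.* For $z,t\in\mathbb R^k$, let

$$B(z,t)=-t_k+\sum_{r<k}\frac{p_r}{q_r}\big(\mathbb 1\{t_r<z_r\}-q_r\big)(z_r-t_r).$$

PROPOSITION 2 (Fissler and Ziegel, 2019). *Let $\mathcal G_k$ be convex, and let $H_{r,w}$ be increasing on $\mathsf A'_{r,w}$ for all $r<k$ and $w\in\mathsf A'_k$. Suppose that each pair $x\in\mathsf A$, $t\in T(\mathcal F)$ admits points $z^{(0)},\dots,z^{(N)}\in\mathsf A$, $N\ge0$, with the following properties.*

1. *$z^{(0)}=x$.*
2. *For each $r<k$, both $t_r$ and $z_r^{(N)}$ belong to $\mathsf A'_{r,w}$ with $w=\min\{t_k,z_k^{(N)}\}$.*
3. *Each step $z^{(n-1)}\to z^{(n)}$ changes at most one coordinate, say the $r$th, and $z_r^{(n)}$ lies between $z_r^{(n-1)}$ and $t_r$.*
4. *If $x_k<t_k$, then $z_k^{(n)}\le-B(z^{(n)},t)$ for each step $z^{(n-1)}\to z^{(n)}$ that changes the $k$th coordinate.*

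*Then the score (1) is $\mathcal F$-consistent for $T$. It is strictly $\mathcal F$-consistent if, moreover, $\mathcal G_k$ is strictly convex, each $H_{r,w}$ is strictly increasing on $\mathsf A'_{r,w}$, and every $F\in\mathcal F$ has unique $q_r$-quantiles for $r<k$.*

The path, the function $B$, the function $C$ below and the plan of descending along the path all come from Fissler and Ziegel (2019). Their path stops at $z^{(N)}$. The remaining jump to $t$ changes all coordinates at once and requires a multivariate estimate.

We replace this jump by $k$ further steps, taking the quantiles first. This order of steps appears in the proof of Theorem 3.2 of Fissler and Ziegel (2021), which treats Range Value at Risk on a cube. It also underlies the joint elicitation of a Bayes risk and its minimizer (Brehmer, 2017; Frongillo and Kash, 2021). In those settings the required property of the score is available for every value of the last coordinate, whereas here (2) is only assumed to be monotone on sections of $\mathsf A$. Two observations close this gap. First, the added steps may leave $\mathsf A$, since (1) makes sense on the whole box $\mathsf A'_1\times\dots\times\mathsf A'_k$. Second, if $H_{r,w}$ is increasing on an interval, it remains so when $w$ is raised.

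PROOF. Fix $F\in\mathcal F$ and $x\in\mathsf A$, and let $t=T(F)$. For $z\in\mathsf A'_1\times\dots\times\mathsf A'_k$, put

$$f(z)=\bar S(z,F),\qquad C(z)=\sum_{r<k}\frac{p_r}{q_r}\bar L_{q_r}^{\mathrm{id}}(z_r,F).$$

Since $\bar L_{q_r}^{\mathrm{id}}(t_r,F)=\int_0^{q_r}(t_r-F^{-1}(u))\,\mathrm du-q_rt_r=-\int_0^{q_r}F^{-1}(u)\,\mathrm du$, we have $C(t)=-t_k$. Lemma 1 with $H=\mathrm{id}$, $s=z_r$ and $s'=t_r$ therefore gives

$$(3)\qquad -t_k\le C(z)\le B(z,t).$$

Extend the given path by

$$z^{(N+j)}=\big(t_1,\dots,t_j,z_{j+1}^{(N)},\dots,z_k^{(N)}\big),\qquad j=1,\dots,k.$$

The extended path leads from $x$ to $t$ within the box and still satisfies condition 3. It suffices to show that each of its steps $z\to z'$ with $z\ne z'$ satisfies $f(z)\ge f(z')$, with strict inequality under the additional assumptions. Let $r$ be the coordinate that changes.

*Suppose $r<k$.* By (1) and the linearity of $L_q^H$ in $H$,

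$$f(z)-f(z')=\bar L_{q_r}^{H}(z_r,F)-\bar L_{q_r}^{H}(z'_r,F),\qquad H=H_{r,z_k}.$$

There is a level $w\le z_k$ with $z_r,z'_r\in\mathsf A'_{r,w}$: take $w=z_k$ for an original step, and the level in condition 2 for an added step. As $G_k$ is increasing,

$$H(s)=H_{r,w}(s)+\frac{p_r}{q_r}\big(G_k(z_k)-G_k(w)\big)s$$

is (strictly) increasing on the interval $\mathsf A'_{r,w}$. Lemma 1 gives the claim.

*Suppose $r=k$.* Then $C(z)=C(z')$, and (1) yields

$$(4)\qquad f(z)-f(z')=\Big[\mathcal G_k(z'_k)-\mathcal G_k(z_k)-G_k(z_k)(z'_k-z_k)\Big]+\big(G_k(z_k)-G_k(z'_k)\big)\big(z'_k+C(z')\big).$$

The bracket is non-negative by convexity, and positive if $\mathcal G_k$ is strictly convex. It remains to see that the product is non-negative.

- For the added step, $z'=t$ and the second factor vanishes.
- For an original step with $z'_k<z_k$, condition 3 and (3) give $z'_k\ge t_k\ge-C(z')$. Both factors are non-negative.
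- For an original step with $z'_k>z_k$, condition 3 implies $x_k<t_k$. Then condition 4 and (3) give $z'_k\le-B(z',t)\le-C(z')$. Both factors are non-positive. □

**2. Remarks on Proposition 2.** The proof in Fissler and Ziegel (2019) splits a general score difference into two terms $R_1+R_2$, which depend on an auxiliary level $w$. It bounds $R_1$ by two Stieltjes-integral computations that track the atoms of $F$, and then examines these again for strictness. A further integral identity gives the upper bound in (3), and $R_2$ is estimated by three separate calculations.

Above, the decomposition is not needed, because no step changes more than one coordinate. The coupling in Lemma 1 replaces both estimates of $R_1$, the strictness argument and the derivation of (3), and it needs no separate treatment of atoms. The single identity (4) covers all moves of the last coordinate. Its bracket is the Bregman score for the mean (Savage, 1971). The relation $C(t)=-t_k$, verified above, is the representation of Expected Shortfall due to Rockafellar and Uryasev (2002).

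The proof also shows that the hypotheses can be relaxed without changing the argument.

- In condition 2, any level $w\le z_k^{(N)}$ will do, and it may depend on $r$.
- If the path is allowed to depend on $F$, then $B$ may be replaced by $C$ in condition 4.
- The function $\mathcal G_k$ need not be differentiable. Any choice of subgradients can serve as $G_k$.
- Convexity of $\mathsf A$ is used only to ensure that $\mathsf A'_k$ and the sets $\mathsf A'_{r,w}$ are intervals.
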